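# A SHORT PROOF OF THE DIMENSION-FREE DATA FILTERING THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A data filter uses a few trusted examples to extract more of the same kind from a large mixed corpus. The paper *Dimension-Free Data Filtering* shows that, under a margin condition, a linear filter trained on $N_{\mathsf S}$ trusted and $N_{\mathsf B}$ mixed examples recovers the trusted distribution up to total variation error $\tilde O(1/N_{\mathsf S}+1/N_{\mathsf B})$ in any dimension. We give a short, self-contained proof for the same algorithm and all overlap parameters. It rests on an exponential moment bound for a single statistic and a shift of a Gaussian. Our bound is at least as strong as the original in every term. A few more lines handle an unknown margin without validation data.

## 1 INTRODUCTION

Training corpora for language models are often assembled by fitting a simple classifier to a small trusted collection and keeping the web documents it accepts. The classifier is never shown a certified bad example, and it works with embeddings of very high dimension. A useful guarantee has to allow for both facts.

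Anonymous (2027), henceforth DF, give such a guarantee. Their algorithm takes one line to state, but its analysis passes through thirteen auxiliary statements, including a regret bound for optimistic multiplicative weights, a martingale inequality, and margin bounds in two opposite directions. How much of this does the theorem need?

### 1.1 Our results

**Model for data filtering.** We observe $N_{\mathsf S}$ samples from a target $\mathsf S$ and $N_{\mathsf B}$ samples from a mixture $\mathsf B=p\mathsf S+(1-p)\mathsf O$, all of norm at most $R$. Some hyperplane separates $\mathsf S$ from $\mathsf O$ with margin $\gamma$, apart from fractions $\varepsilon_{\mathsf S}$ and $\varepsilon_{\mathsf O}$ of their mass. We want a filter $f$ such that $\mathsf B^f$, the mixture conditioned on $f=1$, is close to $\mathsf S$. We reprove the main result of DF (their Theorem 1, stated formally as their Theorem 7).

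**Theorem 1** (Theorem 4, informal). *With probability at least $1-3\delta$, the filter of DF satisfies*
$$d_{\rm tv}(\mathsf B^f,\mathsf S)\le\tilde O\left(\varepsilon_{\mathsf S}+\frac{\varepsilon_{\mathsf O}}p+\left(\frac{R^2}{\gamma^2}+\log\frac1\delta\right)\left(\frac1{N_{\mathsf S}}+\frac1{pN_{\mathsf B}}\right)\right).$$

Our formal statement implies the explicit bound of DF, constants and logarithms included (Appendix A). It needs neither their assumption $p\le1/2$ nor their lower bound on $N_{\mathsf B}$.

**Idea of the proof.** DF bound false negatives and false positives in turn. Their argument moves from the trusted sample to $\mathsf S$, back to the $\mathsf S$-part of the mixed sample, across to its $\mathsf O$-part, and finally to $\mathsf O$. Three of these four moves need a uniform generalization bound.

We instead add the algorithm's constraint to its objective, with suitable weights, and subtract the number of mixed samples that came from $\mathsf S$. That number is unobserved, but it is the same for every filter, so subtracting it does not affect the optimization. At zero margin, the resulting statistic has two properties: its mean bounds the total variation error, and its variance is at most $O(1/N_{\mathsf S}+1/(pN_{\mathsf B}))$ times its mean. A bound on its lower tail is therefore the only uniform estimate required.

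### 1.2 Related work

The problem is an instance of learning from positive and unlabeled (PU) data. Liu et al. (2002) analyzed the same kind of constrained minimization for VC classes, and Mansouri & Ben-David (2025) reproved their result using $\varepsilon$-nets. Up to scaling, our statistic is the unbiased PU risk estimator of du Plessis et al. (2014), with its additive constant $p$ replaced by the realized fraction of positives. Coudray et al. (2023) obtain fast rates for a related estimator by controlling the variance of its increments. Their bounds also depend on VC dimension.

**Margin bounds.** Our Gaussian shift is the PAC-Bayes change of measure, used for margins by Langford & Shawe-Taylor (2002) and McAllester (2003), in a linear form like that of Catoni (2007). It is also standard that a halfspace has at most twice the average error of its Gaussian perturbations; see Langford & Shawe-Taylor (2002) and Germain et al. (2009). We claim neither device as new, and we prove both where we use them.

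**Comparison with the earlier proof.** The only earlier proof of the theorem that we know is that of DF. We take from it the reduction of total variation to classification errors, the use of Gaussian perturbations, and the comparison with the true separator through hidden labels.

One could shorten that proof by quoting a standard PAC-Bayes theorem or, for one of its two directions, a sharp margin bound (Grønlund et al., 2020; Larsen & Schalburg, 2025). This would leave its four moves in place. Our argument quotes no generalization theorem, and it is simpler than that shortened version in three ways.

1. It applies one inequality once, in place of two inequalities applied three times in all.
2. It never splits the mixed sample, so there are no random sample sizes to condition on or estimate.
3. It classifies with threshold zero throughout, so it needs no intermediate margins $\pm\gamma/2$. The good event in our uniform bound does not depend on $\gamma$, which also settles the unknown-margin case.

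## 2 PRELIMINARIES

Fix distributions $\mathsf S,\mathsf O$ on $\mathbb R^d$, a weight $p\in(0,1)$, and $\mathsf B=p\mathsf S+(1-p)\mathsf O$. The samples $x_1^{\mathsf S},\dots,x^{\mathsf S}_{N_{\mathsf S}}\sim\mathsf S$ and $x_1^{\mathsf B},\dots,x^{\mathsf B}_{N_{\mathsf B}}\sim\mathsf B$ are mutually independent. We generate $x_j^{\mathsf B}$ by drawing a hidden label $y_j\sim\mathrm{Bernoulli}(p)$ and then sampling from $\mathsf S$ if $y_j=1$ and from $\mathsf O$ otherwise.

For $u\in\mathbb R^d$, let $f_u(x)=\mathbf 1[\langle u,x\rangle\ge0]$. If a filter $f$ accepts with probability zero, we take $\mathsf B^f=\mathsf B$. We write $d_{\rm tv}(\mathsf P,\mathsf Q)=\sup_E(\mathsf Q(E)-\mathsf P(E))$ and $[z]_1=\max\{1,z\}$. Logarithms are natural. The two hypotheses are those of DF.

**Assumption 1** (Bounded features). *Almost surely $\|x\|\le R$ under $\mathsf B$, and hence also under $\mathsf S$.*

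**Definition 1** (Overlap parameters). *We call $\varepsilon_{\mathsf S},\varepsilon_{\mathsf O}$ and $\gamma>0$ overlap parameters if some $v$ with $\|v\|\le1$ satisfies*
$$\Pr_{x\sim\mathsf S}[\langle v,x\rangle\le\gamma]\le\varepsilon_{\mathsf S},\qquad\Pr_{x\sim\mathsf O}[\langle v,x\rangle\ge-\gamma]\le\varepsilon_{\mathsf O}.$$

Throughout, $\delta\in(0,1)$ and
$$\ell=\log\frac1\delta,\qquad\eta=\frac4{N_{\mathsf S}}+\frac1{pN_{\mathsf B}},\qquad L_\gamma=\left[\log\frac{\gamma^2}{p\eta R^2}\right]_1,\qquad C_\gamma=\frac{R^2}{\gamma^2}L_\gamma .$$
Since $p\eta\ge1/N_{\mathsf B}$, we have $L_\gamma\le[\log(N_{\mathsf B}\gamma^2/R^2)]_1$.

The only probabilistic tools we use are Fubini's theorem, the inequalities of Markov and Jensen, and the tail bound $\Pr[\mathsf N(0,1)\ge s]\le e^{-s^2/2}$ for $s\ge0$.

## 3 FILTERING ALGORITHM

**Algorithm.** Let $\hat\varepsilon_{\mathsf S}=2\varepsilon_{\mathsf S}+5\ell/(3N_{\mathsf S})$, and define the counts
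$$M^{\mathsf S}_\gamma(w)=\#\{i:\langle w,x_i^{\mathsf S}\rangle\le\gamma\},\qquad M^{\mathsf B}_\gamma(w)=\#\{j:\langle w,x_j^{\mathsf B}\rangle\ge-\gamma\}.$$
The algorithm of DF returns $f_w$, where $w$ is any solution of
$$\text{minimize }M^{\mathsf B}_\gamma(w)\quad\text{subject to}\quad\|w\|\le1,\quad M_\gamma^{\mathsf S}(w)\le\hat\varepsilon_{\mathsf S}N_{\mathsf S}.\tag{1}$$
It returns $f\equiv1$ if (1) is infeasible.

**A single risk.** We combine the two kinds of error by setting
$$\alpha(u)=\Pr_{x\sim\mathsf S}[f_u(x)=0],\qquad\beta(u)=\frac{1-p}p\Pr_{x\sim\mathsf O}[f_u(x)=1],\qquad r(u)=\alpha(u)+\beta(u).$$

**Lemma 2.** *For every $u$, we have $d_{\rm tv}(\mathsf B^{f_u},\mathsf S)\le r(u)$.*

*Proof.* The set $A=\{f_u=1\}$ has $\mathsf B(A)\le p(1+\beta)$. So for every event $E$,
$$p\big(\mathsf S(E)-\alpha\big)\le p\,\mathsf S(E\cap A)\le\mathsf B(E\cap A)=\mathsf B(A)\,\mathsf B^{f_u}(E)\le p\big(\mathsf B^{f_u}(E)+\beta\big).\qquad\square$$

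**Estimating the risk.** Our statistic and its margin version are
$$\hat r(u)=\sum_{i=1}^{N_{\mathsf S}}\frac{2\,(1-f_u(x_i^{\mathsf S}))}{N_{\mathsf S}}+\sum_{j=1}^{N_{\mathsf B}}\frac{f_u(x_j^{\mathsf B})-y_j}{pN_{\mathsf B}},\qquad\hat r_\gamma(w)=\frac{2M^{\mathsf S}_\gamma(w)}{N_{\mathsf S}}+\frac{M_\gamma^{\mathsf B}(w)-\sum_jy_j}{pN_{\mathsf B}}.$$
Because $y_j$ is subtracted, each summand of $\hat r(u)$ vanishes unless $f_u$ misclassifies the corresponding point. This is the source of the fast rate.

**Theorem 3.** *With probability at least $1-\delta$, for all $\gamma>0$ and all $w$ with $\|w\|\le1$,*
$$r(w)\le4\,\hat r_\gamma(w)+\eta\,(20C_\gamma+8\ell).$$

*Proof.* **Step 1: a fixed filter.** Fix $u$. The difference $f_u(x_j^{\mathsf B})-y_j$ equals $1$ with probability $p\beta$, equals $-1$ with probability $p\alpha$, and is $0$ otherwise. The $N_{\mathsf S}+N_{\mathsf B}$ independent summands $Z_k$ of $\hat r(u)$ therefore satisfy
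$$Z_k\ge-\eta,\qquad\sum_k\mathbb EZ_k=2\alpha+(\beta-\alpha)=r(u),\qquad\sum_k\mathbb EZ_k^2=\frac{4\alpha}{N_{\mathsf S}}+\frac{\alpha+\beta}{pN_{\mathsf B}}\le\eta\,r(u).$$
Let $t=1/(2\eta)$. Since $e^{-z}\le1-z+z^2$ for $z\ge-1/2$,
$$\mathbb Ee^{-t\hat r(u)}\le\prod_k\big(1-t\,\mathbb EZ_k+t^2\,\mathbb EZ_k^2\big)\le e^{-tr(u)+t^2\eta r(u)}=e^{-tr(u)/2}.$$
Thus the bounded function $F(u)=t\,\big(r(u)/2-\hat r(u)\big)$ satisfies $\mathbb Ee^{F(u)}\le1$ for each $u$.

**Step 2: a Gaussian shift.** Let $g\sim\mathsf N(0,I_d)$ be independent of the data. By Fubini and Markov, with probability at least $1-\delta$ the data satisfy $\mathbb E_ge^{F(g)}\le1/\delta$. Fix such data. For every $a\in\mathbb R^d$, translating the variable of integration and applying Jensen gives
$$\frac1\delta\ge\mathbb E_ge^{F(g)}=\mathbb E_ge^{F(a+g)-\langle a,g\rangle-\|a\|^2/2}\ge e^{\mathbb E_gF(a+g)-\|a\|^2/2}.$$
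Taking logarithms and dividing by $t$,
$$\tfrac12\,\mathbb E_g\,r(a+g)\le\mathbb E_g\,\hat r(a+g)+\eta\,(\|a\|^2+2\ell).\tag{2}$$

**Step 3: removing the noise.** Given $w$ and $\gamma$, take $a=(R/\gamma)\sqrt{2L_\gamma}\,w$. Then $f_a=f_w$ and $\|a\|^2\le2C_\gamma$.

Consider the left side of (2). For each $x$, the variable $\langle g,x\rangle$ is symmetric, so $f_{a+g}(x)=f_w(x)$ with probability at least $1/2$. In particular, each error of $f_w$ persists with probability at least $1/2$. Hence $\mathbb E_g\,r(a+g)\ge r(w)/2$.

Now consider the right side. If $x=x_i^{\mathsf S}$ is not counted by $M_\gamma^{\mathsf S}(w)$, then $\langle a,x\rangle>R\sqrt{2L_\gamma}$. Since $\langle g,x\rangle$ is a centered Gaussian of variance at most $R^2$, the filter $f_{a+g}$ rejects $x$ with probability at most $e^{-L_\gamma}$. Likewise, a point $x_j^{\mathsf B}$ not counted by $M^{\mathsf B}_\gamma(w)$ is accepted with probability at most $e^{-L_\gamma}$. For counted points we bound these probabilities by $1$. Using $e^{-L_\gamma}\le p\eta R^2/\gamma^2\le p\eta C_\gamma$, we get
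$$\mathbb E_g\,\hat r(a+g)\le\hat r_\gamma(w)+(2+1/p)\,e^{-L_\gamma}\le\hat r_\gamma(w)+3\eta C_\gamma.$$
Substituting both estimates into (2) gives $r(w)/4\le\hat r_\gamma(w)+\eta(5C_\gamma+2\ell)$. $\square$

The main theorem follows by comparing the solution of (1) with the separator $v$.

**Theorem 4.** *Let $\mathsf S$ and $\mathsf O$ have overlap parameters $\varepsilon_{\mathsf S},\varepsilon_{\mathsf O},\gamma$. With probability at least $1-3\delta$, problem (1) is feasible and each of its solutions $w$ satisfies*
$$d_{\rm tv}(\mathsf B^{f_w},\mathsf S)\le16\,\varepsilon_{\mathsf S}+\frac{6\,\varepsilon_{\mathsf O}}p+\left(\frac{20R^2}{\gamma^2}L_\gamma+14\log\frac1\delta\right)\left(\frac4{N_{\mathsf S}}+\frac1{pN_{\mathsf B}}\right).\tag{3}$$

*Proof.* If $X\sim\mathrm{Binomial}(n,q)$, then $\mathbb E2^X=(1+q)^n\le e^{nq}$. By Markov, with probability at least $1-\delta$ we have $X\le(nq+\ell)/\log2\le\frac32(nq+\ell)$. Apply this to $M^{\mathsf S}_\gamma(v)$ and to $X_{\mathsf O}=\#\{j:y_j=0,\ \langle v,x_j^{\mathsf B}\rangle\ge-\gamma\}$. With probability at least $1-2\delta$,
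$$M_\gamma^{\mathsf S}(v)\le\tfrac32(\varepsilon_{\mathsf S}N_{\mathsf S}+\ell)\le\hat\varepsilon_{\mathsf S}N_{\mathsf S},\qquad M^{\mathsf B}_\gamma(v)-\sum_jy_j\le X_{\mathsf O}\le\tfrac32(\varepsilon_{\mathsf O}N_{\mathsf B}+\ell).$$
On this event $v$ is feasible, and every feasible $w$ with $M_\gamma^{\mathsf B}(w)\le M_\gamma^{\mathsf B}(v)$ satisfies
$$\hat r_\gamma(w)\le2\hat\varepsilon_{\mathsf S}+\frac{3(\varepsilon_{\mathsf O}N_{\mathsf B}+\ell)}{2pN_{\mathsf B}}\le4\varepsilon_{\mathsf S}+\frac{3\varepsilon_{\mathsf O}}{2p}+\frac32\eta\ell.\tag{4}$$
This covers every solution of (1). Inserting (4) into Theorem 3 and applying Lemma 2 gives (3), with total failure probability at most $3\delta$. $\square$

## 4 UNKNOWN MARGIN

DF also treat the case where $p$ and $R$ are known but $\gamma$ is not (their Theorem 8). They solve (1) on a grid of $K$ margins and compare consecutive filters on a validation sample, losing a factor $K$ in the error.

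Theorem 3 holds for all margins at once, so we can instead minimize its right side, as in structural risk minimization (Shawe-Taylor et al., 1998). Define
$$J(w,\gamma)=\frac{2M_\gamma^{\mathsf S}(w)}{N_{\mathsf S}}+\frac{M_\gamma^{\mathsf B}(w)}{pN_{\mathsf B}}+5\eta C_\gamma,$$
which can be evaluated from the observed samples, $p$ and $R$. Let $(\hat w,\hat\gamma)$ come within $\eta$ of the infimum of $J$ over $\|w\|\le1$ and $\gamma>0$.

**Theorem 5.** *Fix any overlap parameters $\varepsilon_{\mathsf S},\varepsilon_{\mathsf O},\gamma$ of $\mathsf S$ and $\mathsf O$. With probability at least $1-3\delta$, the distance $d_{\rm tv}(\mathsf B^{f_{\hat w}},\mathsf S)$ is at most the right side of (3) plus $4\eta$.*

*Proof.* The quantities $J(w,\gamma)$ and $\hat r_\gamma(w)+5\eta C_\gamma$ differ by $\sum_jy_j/(pN_{\mathsf B})$, which depends on neither $w$ nor $\gamma$. So on the event of Theorem 3,
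$$r(\hat w)\le4\big(\hat r_{\hat\gamma}(\hat w)+5\eta C_{\hat\gamma}\big)+8\eta\ell\le4\big(\hat r_\gamma(v)+5\eta C_\gamma+\eta\big)+8\eta\ell.$$
With probability at least $1-2\delta$, inequality (4) holds for $w=v$. Lemma 2 completes the proof. $\square$

If $\varepsilon_{\mathsf S}<1$, then $\gamma\le R$ and $C_\gamma\ge1$, so the extra $4\eta$ affects only a constant. Taking an admissible $\gamma$ within a factor two of the supremum of the admissible margins recovers Theorem 8 of DF, without the factor $K$ or the validation term. The procedure also does not need to know $\varepsilon_{\mathsf S}$, $\varepsilon_{\mathsf O}$ or $\delta$.

## 5 CONCLUSION AND OPEN PROBLEMS

Once the PU risk estimator is centered at the hidden labels, the filtering theorem takes about as much work as one supervised margin bound. The proof also tolerates inexact optimization. If a feasible $w$ misses the optimum of (1) by $\Delta$, then (4) grows by $\Delta/(pN_{\mathsf B})$ and (3) grows by $4\Delta/(pN_{\mathsf B})$.

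We have not addressed the question, raised by DF, of achieving this guarantee in polynomial time. It would also be interesting to know whether some filter avoids the factor $L_\gamma$, which is absent from their lower bound, and whether one can adapt to the margin without knowing $p$.

## A COMPARISON OF EXPLICIT BOUNDS

Appendix D of DF restates their Theorem 7 with constants. Let $L'=[\log((N_{\mathsf S}+N_{\mathsf B})\gamma^2/R^2)]_1$, so that $L_\gamma\le L'$. We expand their bound, replace each factor $1/(1-p)$ by $1$, and discard the term with coefficient $69$. These changes only decrease it. We also replace $L_\gamma$ by $L'$ in (3), which only increases ours. The coefficients are then as follows.

| Term | DF, Theorem 7 | Theorem 4 |
|---|---|---|
| $\varepsilon_{\mathsf S}$ | 330 | 16 |
| $\varepsilon_{\mathsf O}/p$ | 6 | 6 |
| $R^2L'/(\gamma^2N_{\mathsf S})$ | 3996 | 80 |
| $R^2L'/(\gamma^2pN_{\mathsf B})$ | 666 | 20 |
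| $\log(1/\delta)/N_{\mathsf S}$ | 1155 | 56 |
| $\log(1/\delta)/(pN_{\mathsf B})$ | 178.5 | 14 |

Both theorems concern program (1) with the same $\delta$, and their failure probabilities are $8\delta$ and $3\delta$ respectively. Hence Theorem 4 implies Theorem 7 of DF in its explicit form.
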